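\documentclass{article}
\usepackage{times}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\EE{\mathbb E}
\newcommand\RR{\mathbb R}
\newcommand\PP{\mathbb P}
\newcommand\QQ{\mathbb Q}
\newcommand\HH{\mathbb H}
\newcommand\cB{\mathcal B}
\newcommand\cC{\mathcal C}
\newcommand\cD{\mathcal D}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\cH{\mathcal H}
\newcommand\cL{\mathcal L}
\newcommand\cS{\mathcal S}
\newcommand\cT{\mathcal T}
\newcommand\cU{\mathcal U}
\newcommand\cV{\mathcal V}
\newcommand\cZ{\mathcal Z}
\newcommand\one{\mathbf 1}
\DeclareMathOperator{\sign}{sign}

\title{Optimal contract design via side bets: which trading strategies can a broker induce?}
\author{Claude}
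\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which strategies a broker can induce with a fee written on the price and on the noisy inventory of a privately informed client. Both parties are risk neutral, and the contract is signed before the signal arrives. The client's trading rate is bounded, has a quadratic cost, and does not move the price. For any left-continuous signal filtration, we show that a strategy can be induced approximately if and only if it depends only on the inventory history and on the smallest Markov state containing the price history. In particular, the first-best value can be approached for every continuous cost of the broker. In the Brownian model of Alvarez and Nadtochiy, where this cost is quadratic, the first best is attained by profit sharing. If the cost is instead the power $3/2$ of the trading rate, and the client can both buy and sell, then no square-integrable fee is optimal, and capping the fee at $K$ costs the broker $K^{-2+o(1)}$.
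\end{abstract}

\section{Introduction}

In continuous-time contract theory, the method of \cite{Sannikov}, \cite{CPT} produces, for a desired action of the agent, a payment that induces it. In general, this payment depends on everything the agent observes. If he has a private signal, one must add the constraint that the payment be a function of the public data alone. Alvarez and Nadtochiy \cite{AN} point out that no tractable treatment of this constraint is available, and prove that an optimal contract exists within any compact class of contracts. Their main example is a broker whose client privately observes the drift of a price. They leave open the form of the optimal fee. Among related results, \cite{AEH} treats a hidden binary type as a stochastic target problem, \cite{AV} obtains linear optimal contracts in Gaussian models with memory, and \cite{KP} proves the existence of randomized optimal contracts.

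Here we ask a different question about the brokerage problem: \emph{which strategies can the broker induce, and how large must the fee be?} Throughout, both parties are risk neutral, the participation constraint is imposed before the signal arrives, the trading rate is bounded and has a quadratic cost to the client, and trades have no impact on the price. The client sends no messages, and his inventory is subject to a noise to which he can react.

Theorem \ref{th:closure} answers the first half of the question, up to closure, for an arbitrary left-continuous signal filtration. At time $t$, the client can be made to use his inventory history, his forecasts of the price path, his forecasts of his own later forecasts, and so on. He cannot be made to use anything else. For the Brownian signal $W$ of \cite{AN}, this means that every admissible function of $W_t$ can be induced approximately, whereas a rule based on a moving average of $W$ cannot. In other models, the client can be made to trade on a signal that is independent of the price (Remark \ref{rem:example}). A consequence is that the informational constraint does not lower the broker's value, for any continuous cost she may have (Theorem \ref{th:value}).

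The constraint does affect existence and the size of good fees, as Theorem \ref{th:rate} shows for the Brownian signal. With the quadratic cost of \cite{AN}, a fixed share of the client's profit is an optimal fee. This observation is elementary, and it is special to such costs. For a continuously differentiable convex cost, an optimal fee can exist only if the first-best trading rule is infinitely differentiable away from the trading limits. This fails for the cost $|a|^{3/2}$ of trading at rate $a$, which is the cost suggested by the square-root law. For this cost we determine the exact order of the loss from capping the fee at $K$: it is $K^{-2+o(1)}$. Fees that charge a price-dependent amount per share achieve no polynomial rate at all (Proposition \ref{prop:affine}).

\smallskip

Several ideas used below come from the economics literature. Correlated public data remove information rents under spanning conditions in \cite{CM}, \cite{RS}, \cite{MR}, and in the discrete-time mechanisms of \cite{Liu}, \cite{Noda}. Large scoring rules are used for approximate implementation in \cite{MPZJ}. Static contracts without communication, based on undoing an observation noise, are studied in \cite{MeR}, \cite{CGR}. Rare actions with large stakes appear in \cite{LM}, \cite{Rahman}, and a first best that is approached but not attained goes back to \cite{Mirrlees}. The hierarchy of forecasts is that of \cite{HK}, and our measurability condition is a dynamic relative of the one in \cite{AM}. The closest predecessor of Theorem \ref{th:closure} is \cite{CL}, which elicits dynamic beliefs from costless reports, using menus of menus. In the present problem there are no reports and no spanning condition. The only channel is the costly and noisy order flow, which is also the action to be controlled. To our knowledge, neither the characterization nor the rate has been obtained before.

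\smallskip

Section \ref{se:setup} sets up the problem. Section \ref{se:closure} describes the strategies that can be induced and computes the broker's value. Section \ref{se:brownian} treats the Brownian signal. Three auxiliary lemmas are proved in the Appendix.

\section{Formulation of the optimal fee problem}\label{se:setup}

Fix $T,\epsilon,\phi>0$ and trading limits $L<U$, and put $m:=(L+U)/2$, $\ell:=(U-L)/2$. We work on a complete probability space with measure $\PP$, and all $\sigma$-algebras are completed. The client's information about the market is a filtration $(\cG_t)_{t\le T}$. The price is $P$ and the inventory is $Z$.

\begin{ass}\label{ass:1}
The filtration $(\cG_t)$ is right-continuous, and it is left-continuous in the sense that $\cG_t=\sigma(\bigcup_{s<t}\cG_s)$ for $t>0$. The process $P$ is continuous and $(\cG_t)$-adapted, with $\sup_t\EE P_t^2<\infty$. The process $Z/\epsilon$ is a standard Brownian motion independent of $\cG_T$.
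\end{ass}

This assumption is in force throughout. It covers, for example, every Brownian filtration. Let $(\cZ_t)$ be the filtration of $Z$, and set
\[
\cF_t:=\cG_t\vee\cZ_t,\qquad \bar\cF_t:=\cG_T\vee\cZ_t .
\]
The process $Z/\epsilon$ is a Brownian motion in both filtrations, and integrals against $Z$ are taken in the larger one. We write $\|\cdot\|_r$ for the norm of $L^r(\PP)$, and $\|\gamma\|^2:=\EE\int_0^T|\gamma_t|^2dt$ for a process $\gamma$. The space $\HH$ consists of the $(\cF_t)$-progressive processes with $\|\gamma\|<\infty$. Constants $C$ may depend on the data and on auxiliary exponents, but not on strategies or fees.

\begin{definition}
A strategy is a process $\pi\in\HH$ with values in $[L,U]$. The set of strategies is denoted by $\cD$. A payment is an element of $L^2(\cF_T)$, and a fee is a $\sigma(P,Z)$-measurable payment. A fee is elementary if it is a bounded Lipschitz function of the values of $(P,Z)$ at finitely many dates.
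\end{definition}

As in \cite{AN}, a strategy acts through a change of measure:
\[
\frac{d\QQ^\pi}{d\PP}=M^\pi_T,\qquad M^\pi_t:=\exp\Big(\frac1{\epsilon^2}\int_0^t\pi_s\,dZ_s-\frac1{2\epsilon^2}\int_0^t\pi_s^2\,ds\Big).
\]
Thus $Z$ has drift $\pi$ under $\QQ^\pi$. We write $\EE^\pi$ for the corresponding expectation.

\begin{lemma}\label{le:basic}
For each $q\in\RR$, we have $\sup_{\pi\in\cD}\EE(M_T^\pi)^q<\infty$. Moreover, the following hold for $\pi,\pi'\in\cD$.
\begin{itemize}
\item[a)] $\QQ^\pi=\PP$ on $\cG_T$, and $\EE^\pi[G|\cF_t]=\EE[G|\cG_t]$ for $G\in L^2(\cG_T)$.
\item[b)] $\EE^\pi\int_0^T\gamma\,dZ=\EE^\pi\int_0^T\gamma\pi\,dt$ for every $(\bar\cF_t)$-progressive $\gamma$ with $\|\gamma\|<\infty$.
\item[c)] $|\EE^\pi\Psi|\le C\|\Psi\|_2$ and $|\EE^\pi\Psi-\EE^{\pi'}\Psi|\le C\|\Psi\|_2\|\pi-\pi'\|^{1/2}$ for every payment $\Psi$.
\item[d)] $\|\pi-\pi'\|^4\le C\,\EE^\pi\int_0^T|\pi-\pi'|^2dt$.
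\end{itemize}
\end{lemma}

The client's trading gain is $\int_0^T(P_T-P_t)\,dZ_t$, which equals $\int_0^TZ\,dP$ when $P$ is a semimartingale. By Lemma \ref{le:basic}, its expectation is $\EE^\pi\int_0^Ty_t\pi_t\,dt$, where
\[
y_t:=\EE[P_T-P_t|\cG_t].
\]
A client who is charged $\Psi$ therefore has the objective and the value
\[
J_a(\pi,\Psi):=\EE^\pi\Big[\int_0^T(y_t\pi_t-\phi\pi_t^2)\,dt-\Psi\Big],\qquad V_a(\Psi):=\sup_{\pi\in\cD}J_a(\pi,\Psi).
\]
Let $H(x):=\max_{a\in[L,U]}(xa-\phi a^2)$. This function is Lipschitz, and the maximizer is $H'(x)$, the projection of $x/(2\phi)$ on $[L,U]$. Define the bounded operator $D:L^2(\cF_T)\to\HH$ by
\begin{equation}\label{eq:D}
\EE\Big[\Phi\int_0^T\gamma\,dZ\Big]=\epsilon^2\,\EE\int_0^T(D\Phi)_t\gamma_t\,dt,\qquad\gamma\in\HH .
\end{equation}
Note that $D$ vanishes on $L^2(\cG_T)$. The next lemma restates the usual solution of the agent's problem by a backward SDE (cf. \cite{EPQ}, \cite{CPT}).

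\begin{lemma}\label{le:agent}
For every payment $\Psi$, the equation
\begin{equation}\label{eq:fix}
\theta=D\Big(\Psi-\int_0^TH(y_s-\theta_s)\,ds\Big)
\end{equation}
has a unique solution $\theta^\Psi\in\HH$. The map $\Psi\mapsto\theta^\Psi$ is Lipschitz, and $\theta^0=0$. The solution belongs to every closed subspace of $\HH$ that is preserved by the right side of \eqref{eq:fix} and by multiplication by indicators of time intervals. The strategy $\pi^\Psi:=H'(y-\theta^\Psi)$ is the unique best response, and
\begin{equation}\label{eq:gap}
V_a(\Psi)-J_a(\pi,\Psi)\ge\phi\,\EE^\pi\int_0^T|\pi_t-\pi^\Psi_t|^2dt,\qquad\pi\in\cD .
\end{equation}
\end{lemma}

The broker has a continuous running cost $c:[L,U]\to\RR$, and the client has a reservation value $R_a$. The broker's objective and value are
\[
J_p(\xi):=\EE^{\pi^\xi}\Big[\xi-\int_0^Tc(\pi^\xi_t)\,dt\Big],\qquad V_p:=\sup\{J_p(\xi):\ \xi\text{ is a fee},\ V_a(\xi)\ge R_a\}.
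\]
Put $H_c(x):=\max_{a\in[L,U]}(xa-\phi a^2-c(a))$, and let $\alpha(x)$ be the largest maximizer. We call $\alpha$ the first-best rule. The first-best value and the loss of a strategy are
\[
V^*:=\EE\int_0^TH_c(y_t)\,dt-R_a,\qquad
\cL(\pi):=\EE^\pi\int_0^T\big(H_c(y)-y\pi+\phi\pi^2+c(\pi)\big)dt\ge0 .
\]
Adding the two objectives gives
\begin{equation}\label{eq:loss}
V^*-J_p(\xi)=\cL(\pi^\xi)+V_a(\xi)-R_a .
\end{equation}
Adding a constant to $\xi$ does not change $\pi^\xi$. Hence the fee $\xi+V_a(\xi)-R_a$ is accepted by the client and falls short of $V^*$ by exactly $\cL(\pi^\xi)$.

\section{Strategies that can be induced}\label{se:closure}

We first isolate the part of the client's information that a fee can reach.

\begin{definition}
A family of $\sigma$-algebras $\cU_t\subset\cG_t$, $t\in[0,T]$, is sufficient if $\sigma(P)\subset\cU_T$ and if $\EE[G|\cG_t]$ is $\cU_t$-measurable whenever $t\le s$ and $G\in L^2(\cU_s)$.
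\end{definition}

The family $(\cG_t)$ is sufficient, and so is any intersection of sufficient families. Hence there is a smallest sufficient family, which we denote by $(\cT_t)$. It need not be increasing. The $\sigma$-algebra $\cT_t$ contains $y_t$ and the price history up to $t$, and one may think of it as the smallest Markov state containing that history. Set
\[
\cH_t:=\cT_t\vee\cZ_t,\qquad\HH^\circ:=\{\theta\in\HH:\ \theta_t\text{ is }\cH_t\text{-measurable for a.e. }t\}.
\]
The subspace $\HH^\circ$ is closed, since a sequence converging in $\HH$ has a subsequence converging in $L^2(\PP)$ for a.e. $t$.

\begin{theorem}\label{th:closure}
Under Assumption \ref{ass:1}, the closure in $\HH$ of $\{\pi^\xi:\xi\text{ is a fee}\}$ equals $\cD\cap\HH^\circ$. The same holds for elementary fees.
\end{theorem}

\begin{remark}\label{rem:example}
The $\sigma$-algebra $\cT_t$ may be strictly larger than the one generated by the conditional law of $P$ given $\cG_t$. Let $T=4$, and let $(\cG_t)$ be generated by independent Brownian motions $W,B$. Put $\zeta:=\sign(W_2-W_1)$ if $W_1>0$, and $\zeta:=\sign(W_3-W_2)$ otherwise. Let $P_t:=\zeta(t-3)^++B_t$. Then $(W_t)_{t\le1}$ is independent of $P$. However, $|y_2|=\one_{\{W_1>0\}}$, so that $\PP(W_1>0|\cG_t)$, and hence $W_t$, is $\cT_t$-measurable for $t<1$. Thus the client can be made to trade on a signal that only tells him when he will become informed.
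\end{remark}

The idea of the proof is as follows. If a large multiple of $G$ is paid for each share bought during a short interval, the client trades there at one of the two limits, and he collects an amount proportional to $|G|$. This bet hardly changes his strategy. By making the stake depend on his earlier trades, the broker rewards those trades by a nonlinear function of a forecast that she never observes. The following notion allows us to iterate such bets.

\begin{definition}
For payments $\Phi,\Psi$ and $\eta>0$, we write $\Phi\prec_\eta\Psi$ if, for every $\pi\in\cD$,
\begin{itemize}
\item[(i)] $\EE^\pi\Phi\ge\EE^\pi\Psi-\eta$, and
\item[(ii)] there is $\pi'\in\cD$ with $\|\pi'-\pi\|\le\eta$ and $\EE^{\pi'}\Phi\le\EE^\pi\Psi+\eta$.
\end{itemize}
We denote by $\cS$ the set of payments $\Psi$ such that, for every $\eta>0$, some fee $\xi$ satisfies $\xi\prec_\eta\Psi$.
\end{definition}

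\begin{lemma}\label{le:cone}
The set $\cS$ is a closed convex cone in $L^2(\cF_T)$, and it contains all fees and all of $L^2(\cG_T)$. If, for every $\eta>0$, there is $\Phi\in\cS$ with $\Phi\prec_\eta\Psi$, then $\Psi\in\cS$.
\end{lemma}
\begin{proof}
The relations $\xi\prec_{\eta'}\Phi$ and $\Phi\prec_\eta\Psi$ imply $\xi\prec_{\eta+\eta'}\Psi$. This gives the last statement. Closedness follows from that statement and Lemma \ref{le:basic}.c. Fees belong to $\cS$ trivially, and for $G\in L^2(\cG_T)$ one can use the constant fee $\EE G$. Stability under positive multiples is clear.

Let $\Psi_1,\Psi_2\in\cS$. By Lemma \ref{le:basic}.c, the relation $\xi\prec_\eta\Psi$ implies $\xi+\Phi\prec_{\eta'}\Psi+\Phi$, with $\eta'=\eta+C\|\Phi\|_2\sqrt\eta$. Given $\eta>0$, we can therefore first choose a fee $\xi_1$ with $\xi_1+\Psi_2\prec_\eta\Psi_1+\Psi_2$, and then a fee $\xi_2$ with $\xi_1+\xi_2\prec_\eta\xi_1+\Psi_2$. Hence $\Psi_1+\Psi_2\in\cS$.
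\end{proof}

\begin{lemma}\label{le:lattice}
$L^2(\cH_s)\subset\cS$ for every $s\in[0,T]$.
\end{lemma}
\begin{proof}
Let
\[
\cV_s:=\{G\in L^2(\cG_s):\ fG\in\cS\text{ for all }f\in L^2(\cZ_s)\}.
\]
By independence, $\|fG\|_2=\|f\|_2\|G\|_2$. Thus Lemma \ref{le:cone} shows that $\cV_s$ is a closed linear space containing the constants, and that $L^2(\sigma(P))\subset\cV_T$. For $t\le s$, $f\in L^2(\cZ_t)$ and $G\in\cV_s$, the payments $fG$ and $f\,\EE[G|\cG_t]$ have the same expectation under every $\QQ^\pi$. Hence
\begin{equation}\label{eq:cond}
G\in\cV_s\quad\Longrightarrow\quad G_t:=\EE[G|\cG_t]\in\cV_t .
\end{equation}

Next, we show that $G\in\cV_s$ implies $|G|\in\cV_s$. For $s=0$ this holds because $\cV_0=L^2(\cG_0)$. Let $0\le r<s$, and let $f\ge0$ be bounded and $\cZ_r$-measurable. For $0<h<s-r$, the payment
\[
\Phi_h:=-fG\,\frac{Z_s-Z_{s-h}-mh}{\ell h}
\]
belongs to $\cS$, since $G\in\cV_s$. By Lemma \ref{le:basic}.b, every $\pi\in\cD$ satisfies
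\[
\EE^\pi\Phi_h=-\EE^\pi\Big[fG\,\frac1h\int_{s-h}^s\frac{\pi_t-m}{\ell}\,dt\Big]\ge-\EE^\pi[f|G|].
\]
Let $\pi'$ equal $m+\ell\sign G_{s-h}$ on $(s-h,s]$, and $\pi$ elsewhere. Then $\|\pi'-\pi\|\le2\ell\sqrt h$. As $\QQ^{\pi'}=\QQ^\pi$ on $\cF_{s-h}$, we also have
\[
\EE^{\pi'}\Phi_h=-\EE^\pi[f|G_{s-h}|]\le-\EE^\pi[f|G|]+C\|f\|_\infty\|G-G_{s-h}\|_2 .
\]
The last term vanishes as $h\to0$, by the left-continuity of the filtration. Lemma \ref{le:cone} now gives $-f|G|\in\cS$. For a bounded $\cZ_r$-measurable $f$ of either sign,
\[
f|G|=-(\|f\|_\infty-f)|G|+\|f\|_\infty|G|\in\cS .
\]
Such $f$, with $r<s$, are dense in $L^2(\cZ_s)$. Therefore $|G|\in\cV_s$.

A closed vector sublattice of $L^2$ that contains the constants has the form $L^2(\cU)$. Indeed, the events whose indicators it contains form a $\sigma$-algebra $\cU$, and $\one_{\{G>x\}}=\lim_n\min(n(G-x)^+,1)$. Thus $\cV_s=L^2(\cU_s)$. By \eqref{eq:cond}, the family $(\cU_s)$ is sufficient, so $\cT_s\subset\cU_s$. Finally, the products $fG$ with $f\in L^2(\cZ_s)$ and $G\in L^2(\cT_s)$ span a dense subspace of $L^2(\cH_s)$.
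\end{proof}

\begin{proof}[Proof of Theorem \ref{th:closure}]
\emph{Step 1: every best response lies in $\HH^\circ$.} Let $G\in L^\infty(\cT_s)$ and $f=\EE f+\int_0^sk\,dZ\in L^2(\cZ_s)$, with $k$ adapted to $(\cZ_t)$. By \eqref{eq:D},
\[
D(fG)_t=\one_{\{t\le s\}}\,k_t\,\EE[G|\cG_t],
\]
and this process belongs to $\HH^\circ$. By density, $D$ maps $L^2(\cH_s)$ into $\HH^\circ$. A fee $\xi$ belongs to $L^2(\cH_T)$, and $H(y_s-\theta_s)\in L^2(\cH_s)$ for a.e. $s$ whenever $\theta\in\HH^\circ$. Since $D$ commutes with Bochner integrals, the right side of \eqref{eq:fix} preserves $\HH^\circ$. Lemma \ref{le:agent} gives $\theta^\xi\in\HH^\circ$, and hence $\pi^\xi\in\HH^\circ$.

\smallskip
\emph{Step 2: a payment in $\cS$ that induces a given strategy.} Let $\pi^*\in\cD\cap\HH^\circ$, and put
\[
\theta:=y-2\phi\pi^*\in\HH^\circ,\qquad\Psi:=\int_0^T\theta\,dZ+\int_0^TH(y-\theta)\,dt .
\]
Then $\theta$ solves \eqref{eq:fix}, so $\pi^\Psi=\pi^*$. By Lemmas \ref{le:cone} and \ref{le:lattice}, $\cS$ contains the closed linear span of the spaces $L^2(\cH_s)$. This span contains the second integral in $\Psi$. Let us check that it also contains the first.

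Extend $\theta$ by zero outside $[0,T]$, and consider the grid $t_i=u+ih$, $i\in\mathbb Z$. The average over $u\in[0,h]$ of
\[
\sum_i\int_{t_i}^{t_{i+1}}\big(\|\theta_t-\theta_{t_i}\|_2^2+\|\theta_t-\theta_{t_{i+1}}\|_2^2\big)\,dt
\]
equals $h^{-1}\int_{-h}^h\int_\RR\|\theta_t-\theta_{t+r}\|_2^2\,dt\,dr$, which tends to zero with $h$. We can thus choose grids along which the sum vanishes and for which $\theta_{t_i}\in L^2(\cH_{t_i})$ whenever $t_i\in[0,T]$. For $[t_i,t_{i+1}]\subset[0,T]$, set $\gamma_i:=\EE[\theta_{t_{i+1}}|\bar\cF_{t_i}]$. By independence, $\gamma_i$ is measurable with respect to $\cT_{t_{i+1}}\vee\cZ_{t_i}$, so $\gamma_i(Z_{t_{i+1}}-Z_{t_i})\in L^2(\cH_{t_{i+1}})$. Moreover, $\|\gamma_i-\theta_{t_i}\|_2\le\|\theta_{t_{i+1}}-\theta_{t_i}\|_2$. By the It\^o isometry in $(\bar\cF_t)$, the sums $\sum_i\gamma_i(Z_{t_{i+1}}-Z_{t_i})$ converge to $\int_0^T\theta\,dZ$. Hence $\Psi\in\cS$.

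\smallskip
\emph{Step 3: approximation.} Take a fee $\xi\prec_\eta\Psi$, and let $\pi'$ be associated with $\pi^*$ by (ii). Lemma \ref{le:basic} and H\"older's inequality give $|J_a(\pi',0)-J_a(\pi^*,0)|\le C\sqrt\eta$. Therefore
\[
J_a(\pi^\xi,\Psi)\ge J_a(\pi^\xi,\xi)-\eta\ge J_a(\pi',\xi)-\eta\ge V_a(\Psi)-2\eta-C\sqrt\eta .
\]
By \eqref{eq:gap} and Lemma \ref{le:basic}.d, $\|\pi^\xi-\pi^*\|\to0$ as $\eta\to0$. The statement about elementary fees follows because they are dense among all fees and $\xi\mapsto\pi^\xi$ is Lipschitz.
\end{proof}

\begin{theorem}\label{th:value}
Under Assumption \ref{ass:1}, $V_p=V^*$ for every continuous cost $c$, and this value is approached by elementary fees.
\end{theorem}
\begin{proof}
The strategy $\alpha(y)$ belongs to $\cD\cap\HH^\circ$ and has zero loss. By Lemma \ref{le:basic} and dominated convergence, $\cL$ is continuous on $\cD$. It remains to apply Theorem \ref{th:closure} and \eqref{eq:loss}.
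\end{proof}

\section{Optimal brokerage fee for a client with a Brownian signal}\label{se:brownian}

We now turn to the market of \cite[Section 5]{AN}. The filtration $(\cG_t)$ is generated by independent standard Brownian motions $W$ and $B$, and
\[
P_t=\int_0^tW_s\,ds+\sigma B_t,\qquad\sigma>0 .
\]
Then $y_t=(T-t)W_t$, and
\[
\cT_t=\sigma(W_t,\ P_s:s\le t)\quad\text{for }t<T,\qquad\cT_T=\sigma(P).
\]
Indeed, this family is sufficient by the Markov property of $(P,W)$, and every sufficient family contains $y_t$ and the price history.

\begin{ass}\label{ass:2}
The market is as above, and $c$ is convex and continuously differentiable on $[L,U]$.
\end{ass}

Put $x_-:=2\phi L+c'(L)$ and $x_+:=2\phi U+c'(U)$. On $[x_-,x_+]$, the rule $\alpha$ is the inverse of $a\mapsto2\phi a+c'(a)$. It equals $L$ to the left of this interval and $U$ to the right. Since $c$ is convex and Lipschitz,
\begin{equation}\label{eq:twosided}
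\phi\,\EE^\pi\int_0^T|\pi-\alpha(y)|^2dt\le\cL(\pi)\le C\,\EE^\pi\int_0^T(1+|W|)\,|\pi-\alpha(y)|\,dt .
\end{equation}

For each $K$, let $\cC(K)$ be any set of fees that contains the elementary fees with $|\xi|\le K$ and is contained in $\{\|\xi\|_2\le K\}$. One example is the set of all fees bounded by $K$. Another is the union over $M$ of the compact classes $\cC_1^{1,M,K}$ of \cite{AN}. Define
\[
\Delta(K):=V^*-\sup\{J_p(\xi):\ \xi\in\cC(K),\ V_a(\xi)\ge R_a\}.
\]

\begin{theorem}\label{th:rate}
Let Assumption \ref{ass:2} hold.
\begin{itemize}
\item[a)] If $c(a)=\phi_pa^2$ with $\phi_p>0$, then $\frac{\phi_p}{\phi+\phi_p}\int_0^TZ\,dP$, plus a suitable constant, is an optimal fee. Moreover, $\Delta(K)\le e^{-K/C}$ for large $K$.
\item[b)] If $\alpha$ is not $C^\infty$ on $(x_-,x_+)$, then no fee attains $V_p$. Moreover, for each $\beta>0$, $\Delta(K)\ge K^{-2-\beta}$ along a sequence $K\to\infty$.
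\item[c)] If, on $[x_-,x_+]$, $\alpha$ is $C^1$, $\alpha'$ is absolutely continuous and $\alpha''$ has bounded variation, then, for each $\beta>0$, $\Delta(K)\le K^{-2+\beta}$ for large $K$.
\item[d)] If $c(a)=\phi_p|a|^{3/2}$ with $\phi_p>0$, and $L<0<U$, then no fee attains $V_p$, and
\[
\lim_{K\to\infty}\frac{\log\Delta(K)}{\log K}=-2 .
\]
\end{itemize}
\end{theorem}

For the upper bounds, it suffices to find elementary fees with $|\xi|\le K$ and with $\cL(\pi^\xi)$ of the required order. This follows from \eqref{eq:loss}, because $\xi+V_a(\xi)-R_a$ is then bounded by $2K+C$.

\begin{proof}[Proof of Theorem \ref{th:rate}.a]
For the stated fee, $\theta=\phi_py/(\phi+\phi_p)$ solves \eqref{eq:fix}, and $H'(y-\theta)=\alpha(y)$. Hence the loss is zero. The integral $\int_0^TZ\,dP$ lies in the second Wiener chaos, so it has exponential tails. The fee is therefore within $Ce^{-K/C}$, in $L^2$, of an elementary fee bounded by $K$. Lemma \ref{le:agent} and \eqref{eq:twosided} complete the proof.
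\end{proof}

\subsection{Lower bound on the loss}

The next lemma tests the client's incentives against a rapidly oscillating function of the signal. Such a function is almost invisible in the price, and it is soon forgotten by the state $\cT_s$. For a real $\psi\in C_c^\infty((x_-,x_+))$, put
\[
\Theta(\lambda):=\int_\RR\psi(x)\,(x-2\phi\alpha(x))\,e^{i\lambda x}dx .
\]

\begin{lemma}\label{le:fourier}
For every such $\psi$, every $N\ge1$ and every $\beta\in(0,1)$, there is a constant $C$ such that
\[
|\Theta(\lambda)|\le CK\big(\lambda^{-N}+\cL(\pi^\xi)^{(1-\beta)/2}\big)
\]
for all $\lambda,K\ge1$ and all fees $\xi$ with $\|\xi\|_2\le K$.
\end{lemma}
\begin{proof}
Write $\theta=\theta^\xi$, $\pi=\pi^\xi$ and $\theta^*:=y-2\phi\alpha(y)$. By Lemma \ref{le:agent}, $\|\theta-\theta^*\|\le CK$. Let $p(x)$ be the density of $y_t$ at $x$, integrated over $t\in[T/3,2T/3]$. It is smooth and positive. Set
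\[
f_t:=\one_{[T/3,2T/3]}(t)\,\frac{\psi(y_t)}{p(y_t)}\,e^{i\lambda y_t},\qquad\Gamma_s:=\int_0^sf\,dZ .
\]
Then $\EE\int_0^Tf\theta^*dt=\Theta(\lambda)$. By independence,
\[
\hat\Gamma_s:=\EE[\Gamma_s|\cH_s]=\int_0^s\EE[f_t|\cT_s]\,dZ_t .
\]
All moments of $\hat\Gamma_s$ are bounded uniformly in $s$ and $\lambda$.

Let $R_s:=H(y_s-\theta_s)-H(y_s-\theta_s^*)$, so that $|R|\le C|\theta-\theta^*|$. By Step 1 in the proof of Theorem \ref{th:closure}, $R_s$ is $\cH_s$-measurable for a.e. $s$. Also, $\Gamma_T$ is orthogonal to $H(y_s-\theta_s^*)\in L^2(\cG_T)$. Testing \eqref{eq:fix} against $f$ therefore gives
\begin{equation}\label{eq:test}
\epsilon^2\Theta(\lambda)=\EE[\xi\hat\Gamma_T]-\EE\int_0^T\hat\Gamma_sR_s\,ds-\epsilon^2\,\EE\int_0^Tf(\theta-\theta^*)\,dt .
\end{equation}

Let $I\subset(x_-,x_+)$ be a compact interval whose interior contains the support of $\psi$. We claim that
\begin{equation}\label{eq:small}
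\|\hat\Gamma_T\|_2+\sup_s\|\hat\Gamma_s\one_{\{y_s\notin I\}}\|_2\le C\lambda^{-N}.
\end{equation}
Fix $t\in[T/3,2T/3]$ and $s>t$. Put $r:=(s-t)/3$, $k(u):=(1-|u-t|/r)^+$ and
\[
G:=\int_0^Tk'\,dW-\frac1\sigma\int_0^Tk\,dB .
\]
Then $\EE[GW_u]=k(u)$ and $\EE[GP_u]=0$ for all $u$, and $\EE G^2\le C/r$. Thus $G$ is independent of $(P,W_s)$, while $\EE[GW_t]=1$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:var}
\mathrm{Var}(W_t\,|\,P,W_s)\ge(s-t)/C .
\end{equation}
The conditional law of $y_t$ is Gaussian. If $\chi$ is the Fourier transform of $\psi/p$, it follows that
\[
|\EE[f_t|\cT_s]|\le C\int_\RR|\chi(x)|\,e^{-(s-t)(\lambda+x)^2/C}dx .
\]
For $s-t\ge1/\lambda$, the right side is at most $C\lambda^{-N}$. For $s-t<1/\lambda$, Jensen's inequality gives
\[
\EE\big[|\EE[f_t|\cT_s]|^2\one_{\{y_s\notin I\}}\big]\le\EE\big[|f_t|^2\one_{\{y_s\notin I\}}\big]\le C\,\PP(|y_s-y_t|\ge1/C)\le C\lambda^{-2N}.
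\]
The second case does not occur when $s=T$ and $\lambda\ge3/T$. The It\^o isometry now proves \eqref{eq:small}.

On $\{y\in I\}$, the rate $\alpha(y)$ stays away from $L$ and $U$, and $\pi$ is the projection of $\alpha(y)+(\theta^*-\theta)/(2\phi)$ on $[L,U]$. Hence, on this set,
\[
|\theta-\theta^*|\le C\,|\pi-\alpha(y)|\,(1+|\theta-\theta^*|).
\]
Using this bound and \eqref{eq:small} in \eqref{eq:test}, we obtain
\[
|\Theta(\lambda)|\le CK\lambda^{-N}+CK\Big(\EE^\pi\int_0^T|\pi_s-\alpha(y_s)|^2\,\frac{(1+|\hat\Gamma_s|)^2}{M_T^\pi}\,ds\Big)^{1/2}.
\]
The fraction has uniformly bounded moments of every order, and $\pi-\alpha(y)$ is bounded. By H\"older's inequality and \eqref{eq:twosided}, the last expectation is at most $C\cL(\pi)^{1-\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}.b]
Choose $\psi$ such that $\psi\alpha$ is not smooth. Then $\Theta$ is not rapidly decreasing, so $|\Theta(\lambda_j)|\ge\lambda_j^{-n}$ for some $n$ and some $\lambda_j\to\infty$. By Theorem \ref{th:value} and \eqref{eq:loss}, an optimal fee would have zero loss, which contradicts Lemma \ref{le:fourier} with $N>n$.

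Next, take $K=\lambda_j^{1/\beta}$ and $N>n+1/\beta$. For large $j$, the lemma gives
\begin{equation}\label{eq:lower}
\Delta(K)\ge C^{-1}K^{-2(1+n\beta)/(1-\beta)} .
\end{equation}
Since $\beta$ is arbitrary, the claim follows.
\end{proof}

\subsection{Construction of nearly optimal fees}

Assume the hypothesis of Theorem \ref{th:rate}.c. Extend $\alpha|_{[x_-,x_+]}$ to $\RR$ by its tangent lines at $x_\pm$, whose slopes are nonnegative. Far from the origin, interpolate by a smooth cutoff between this extension and $x/(2\phi)$. Call the result $\tilde\alpha$, and put $\vartheta(x):=x-2\phi\tilde\alpha(x)$. Then $\vartheta$ has compact support, $\vartheta'$ is absolutely continuous, $\vartheta''$ has bounded variation, and
\[
H'(x-\vartheta(x))=\alpha(x),\qquad x\in\RR .
\]
Thus the broker would like to charge $\vartheta(y_t)$ for each share bought at time $t$. We shall express this charge through later bets, with values $|W_s-x|$.

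Let $Q_u$ denote convolution with the centered Gaussian density of variance $u$, and let $\vartheta_t(w):=\vartheta((T-t)w)$. For $t<s$, define
\[
g(t,s,\cdot):=\frac{Q_{s-t}\big[\vartheta_t-(T-s)\vartheta_t''\big]}{T-t}.
\]
The heat equation gives
\begin{equation}\label{eq:g}
Q_{s-t}\,g(t,s,\cdot)=-\partial_s\Big[\frac{T-s}{T-t}\,Q_{2(s-t)}\vartheta_t\Big].
\end{equation}
For small $h>0$, $s\in[0,T-h]$ and $x\in\RR$, put
\begin{align*}
v(s,x)&:=e^{-|x|}+\epsilon\Big(\int_0^{(s-h)^+}|\partial_x^2g(t,s,x)|^2dt\Big)^{1/2},\\
\Sigma(s,x)&:=|x|+(T-s)^{-1/2},\qquad A(s):=\int_\RR v(s,x)\Sigma(s,x)\,dx .
\end{align*}

\begin{lemma}\label{le:kernel}
The functions $v$ and $A$ are continuous, and
\[
2\le\sqrt{T-s}\;A(s)\le C\log(1/h),\qquad s\in[0,T-h],
\]
with $C$ independent of $h$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:rate}.c]
Fix $\beta\in(0,1/10)$. For large $K$, set
\[
h:=K^{-5},\qquad\rho:=K^\beta,\qquad\delta:=K^{-2+6\beta}.
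\]
Below, the error terms are uniform in $\pi$, and ``const'' stands for a number that does not depend on $\pi$.

\smallskip
\emph{Step 1: a portfolio of bets.} Let
\[
F(s,x):=\frac12\int_0^{(s-h)^+}\partial_x^2g(t,s,x)\,dZ_t .
\]
Since $g(t,s,\cdot)$ is a Schwartz function, $g(t,s,w)=\frac12\int|w-x|\,\partial_x^2g(t,s,x)\,dx$. The stochastic Fubini theorem and Lemma \ref{le:basic} give
\[
\EE^\pi\int_0^{T-h}\!\!\int_\RR F(s,x)|W_s-x|\,dx\,ds=\EE^\pi\int_0^{T-2h}\!\pi_t\int_{t+h}^{T-h}\big(Q_{s-t}g(t,s,\cdot)\big)(W_t)\,ds\,dt .
\]
By \eqref{eq:g}, with $\tau=T-t$, the inner integral on the right is
\[
\tau^{-1}\big[(\tau-h)Q_{2h}\vartheta_t-hQ_{2(\tau-h)}\vartheta_t\big](W_t)=\vartheta(y_t)+O(h/\tau).
\]
Hence both sides equal $\EE^\pi\int_0^T\vartheta(y)\pi\,dt+O(K^{-4})$.

The stakes of the bets must be positive. Let $\omega(s,x)$ be the projection of $2-F/(\rho v)$ on $[1,3]$, and set
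\[
X:=\int_0^{T-h}\!\!\int_\RR\rho\,v(s,x)\,\omega(s,x)\,|W_s-x|\,dx\,ds .
\]
Under $\PP$, the variable $F(s,x)$ is centered Gaussian, with standard deviation at most $v(s,x)$, and it is independent of $W$. Thus $\|\rho v\omega-(2\rho v-F)\|_2\le CK^{-5}v$. We also have $\|W_s-x\|_2\le C\Sigma(s,x)$. The term $2\rho v$ contributes a $\cG_T$-measurable payment to $X$. Lemma \ref{le:kernel} therefore yields
\begin{equation}\label{eq:X}
\EE^\pi X=\mathrm{const}-\EE^\pi\int_0^T\vartheta(y_t)\pi_t\,dt+O(K^{-4}).
\end{equation}

\smallskip
\emph{Step 2: placing the bets in a fraction $\delta$ of the time.} Let $q(s,\cdot)$ be the quantile function of the positive probability density $v(s,\cdot)\Sigma(s,\cdot)/A(s)$. It is jointly continuous on $[0,T-h]\times(0,1)$. The function
\[
\Xi(s,x):=\rho A(s)\,\omega(s,x)\,|W_s-x|/\Sigma(s,x)
\]
is bounded and continuous with values in $L^2(\PP)$, and $X=\int_0^1\int_0^{T-h}\Xi(s,q(s,u))\,ds\,du$. For an integer $j$, with $\{\cdot\}$ denoting the fractional part, put
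\[
\cB:=\big\{s\in[0,T-h]:\ 0<\{js\}<\delta\big\},\qquad x_s:=q(s,\{js\}/\delta)\quad\text{for }s\in\cB .
\]
The substitution $s=(i+\delta u)/j$ turns $\delta^{-1}\int_\cB\Xi(s,x_s)\,ds$ into an average over $u$ of Riemann sums, and these converge to $X$ in $L^2$ as $j\to\infty$. Also, $\one_\cB$ converges to $\delta$ in the weak-$*$ topology of $L^\infty([0,T-h])$. We fix $j$ so large that
\begin{equation}\label{eq:B}
\Big\|\frac1\delta\int_\cB\Xi(s,x_s)\,ds-X\Big\|_2\le K^{-4},\qquad\int_\cB\frac{ds}{\sqrt s}\le C\delta,\qquad\int_\cB\frac{ds}{T-s}\le C\delta\log K .
\end{equation}
Define the stakes and the fee
\[
\Lambda_s:=\frac{\rho A(s)\,\omega(s,x_s)}{\delta\,\ell\,\Sigma(s,x_s)},\qquad
\xi_0:=-\int_\cB\Lambda_s\Big(\frac{P_T-P_s}{T-s}-x_s\Big)(dZ_s-m\,ds).
\]
The stake $\Lambda_s$ is $\cZ_s$-measurable, so $\xi_0$ depends only on $(P,Z)$. For each $r\ge2$, the integrand has $L^r$ norm at most $C\rho A(s)/\delta$. The Burkholder--Davis--Gundy and Minkowski inequalities, together with Lemma \ref{le:kernel} and \eqref{eq:B}, give
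\[
\|\xi_0\|_r\le C\rho\,\delta^{-1/2}(\log K)^{3/2}\le CK^{1-\beta}.
\]
Hence $\EE[\xi_0^2\one_{\{|\xi_0|>K\}}]\le CK^{2-r\beta}$. Taking $r$ large, we find an elementary fee $\xi$ with $|\xi|\le K$ and $\|\xi-\xi_0\|_2\le CK^{-4}$.

\smallskip
\emph{Step 3: the client's response.} For $s\in\cB$, put $z_s:=\Lambda_s(W_s-x_s)$ and $b_s:=m+\ell\sign(W_s-x_s)$. By Lemma \ref{le:basic},
\[
-\EE^\pi\xi_0=\EE^\pi\int_\cB z(\pi-m)\,ds=\EE^\pi\int_\cB\big(\ell|z|-|z|\,|\pi-b|\big)\,ds .
\]
Since $\ell|z_s|=\Xi(s,x_s)/\delta$, it follows from \eqref{eq:X} and \eqref{eq:B} that
\[
J_a(\pi,\xi)=\mathrm{const}+\EE^\pi\int_0^T\big((y-\vartheta(y))\pi-\phi\pi^2-\one_\cB|z|\,|\pi-b|\big)\,ds+O(K^{-4}).
\]
Let $\pi^\circ$ equal $b$ on $\cB$ and $\alpha(y)$ elsewhere. For this strategy, the integrand above is $\cG_T$-measurable, so its expectation is the same under all the measures $\QQ^\pi$. For $\pi=\pi^\xi$, the inequality $J_a(\pi,\xi)\ge J_a(\pi^\circ,\xi)$ thus implies
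\begin{equation}\label{eq:resp}
\phi\,\EE^\pi\int_{[0,T]\setminus\cB}|\pi-\alpha(y)|^2ds\le2\ell\,\EE^\pi\int_\cB\big(C(1+|W_s|)-|z_s|\big)^+ds+CK^{-4}.
\end{equation}
The lower bound on $A$ gives $\Lambda_s\ge1/(C\delta(1+|x_s|))$. Hence the integrand on the right vanishes unless
\[
|W_s-x_s|\le C\delta(1+|x_s|)(1+|W_s|).
\]
If $|W_s|\le\rho$ and $K$ is large, this forces $1+|x_s|\le2(1+\rho)$, and so $|W_s-x_s|\le C\delta\rho^2$. The latter event has probability at most $C\delta\rho^2/\sqrt s$. The event $\{|W_s|>\rho\}$ contributes $O(K^{-4})$. By \eqref{eq:B}, the right side of \eqref{eq:resp} is at most $C\rho^3\delta^2$. As $\cB$ has measure at most $C\delta$, we conclude from \eqref{eq:twosided} and the Cauchy--Schwarz inequality that
\[
\cL(\pi^\xi)\le C\delta+C\rho^{3/2}\delta\le CK^{-2+8\beta}.
\]
Since $\beta$ is arbitrary, the claim follows.
\end{proof}

\subsection{The square-root law}

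\begin{proof}[Proof of Theorem \ref{th:rate}.d]
Put $\kappa:=3\phi_p/2$. Here $x_-<0<x_+$, and on $[x_-,x_+]$,
\begin{equation}\label{eq:sqrt}
\alpha(x)=\sign(x)\Big(\frac{\sqrt{\kappa^2+8\phi|x|}-\kappa}{4\phi}\Big)^2=\frac{x|x|}{\kappa^2}+O(|x|^3).
\end{equation}
This function is $C^1$, it is smooth on each of $[x_-,0]$ and $[0,x_+]$, and $\alpha''$ jumps at zero. Thus parts (b) and (c) apply. If $\psi=1$ near zero, integration by parts gives $|\Theta(\lambda)|=8\phi\kappa^{-2}\lambda^{-3}+O(\lambda^{-4})$. Hence \eqref{eq:lower} holds, with $n=4$, for all large $K$.
\end{proof}

Profit sharing belongs to the class of \emph{per-share fees} $\xi=G+\int_0^T\gamma_t\,dZ_t$, where the square-integrable $G$ and $\gamma$ depend only on the price path. The fee $\xi_0$ is not of this form, because its stakes depend on past trades. The next result shows that leaving this class is necessary.

\begin{proposition}\label{prop:affine}
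In the setting of Theorem \ref{th:rate}.d, for each $\beta>0$ and all large $K$, every per-share fee with $\|\xi\|_2\le K$ satisfies $\cL(\pi^\xi)\ge K^{-\beta}$.
\end{proposition}
\begin{proof}
We have $\|\gamma\|\le K/\epsilon$, and \eqref{eq:fix} is solved by $\theta_t=\EE[\gamma_t|\cG_t]$. Write $\theta_t=u(y_t)$, where the function $u$ depends on $t$ and on the price history $P_{[0,t]}$. We consider $t\in[T/3,2T/3]$ and fix $n\ge5$. A change in $y_t$ has the same effect on future prices as a constant drift added to $B$ on $[t,T]$. Differentiating the corresponding Girsanov density, we see that $u$ is smooth and that $|u^{(n)}(y_t)|^2\le C\,\EE[\gamma_t^2|\cG_t]$.

Given $P_{[0,t]}$, the variable $y_t$ is Gaussian, and by \eqref{eq:var} its variance lies in $[1/C,C]$. By Markov's inequality, there is a set of pairs $(t,P_{[0,t]})$, of $dt\otimes\PP$-measure at least $1/C$, on which the conditional density of $y_t$ is at least $1/C$ on $[-1,1]$ and $\int_{-1}^1|u^{(n)}|^2dx\le CK^2$.

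Fix such a pair, and let $r:=K^{-1/(n-4)}$. By Taylor's formula, the function $(x-u(x))/(2\phi)$ is within $CKr^{n-1/2}\le Cr^3$, on $[-r,r]$, of a polynomial of degree less than $n$. Furthermore,
\[
\inf_{\deg p<n}\int_{-1}^1\min\big(1,\big|p(x)-x|x|/\kappa^2\big|^2\big)\,dx>0,
\]
because every sequence of such polynomials has a subsequence that either converges or tends to infinity in absolute value a.e. Rescaling, and using \eqref{eq:sqrt}, we obtain for large $K$
\[
\int_{-r}^r|H'(x-u(x))-\alpha(x)|^2dx\ge r^5/C .
\]
Since $\pi^\xi$ is $(\cG_t)$-adapted, Lemma \ref{le:basic}.a and \eqref{eq:twosided} give $\cL(\pi^\xi)\ge K^{-5/(n-4)}/C$. It remains to take $n$ large.
\end{proof}

\begin{remark}
We have not determined the exact order of $\Delta(K)$ for rules rougher than those in Theorem \ref{th:rate}.c, such as the rule arising from a proportional cost. Theorem \ref{th:value} still shows that $\Delta(K)\to0$ for such costs.
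\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{le:basic}]
The moment bounds hold because $\pi$ is bounded. The process $M^\pi$ is an $(\bar\cF_t)$-martingale, and $\bar\cF_0=\cG_T$. Hence $\QQ^\pi=\PP$ on $\cG_T$, and
\[
\EE[M_T^\pi G|\cF_t]=M_t^\pi\,\EE[G|\cF_t]=M^\pi_t\,\EE[G|\cG_t],
\]
which proves (a). Part (b) is Girsanov's theorem in $(\bar\cF_t)$. The local martingale involved is a martingale, since $\EE^\pi(\int_0^T\gamma^2dt)^{1/2}\le C\|\gamma\|$.

For (c), apply the It\^o isometry and Gronwall's lemma to $dM^\pi=\epsilon^{-2}M^\pi\pi\,dZ$. This gives
\[
\|M^\pi_T-M_T^{\pi'}\|_2^2\le C\,\EE\int_0^T(M_t^{\pi'})^2|\pi_t-\pi_t'|^2dt\le C\|\pi-\pi'\|,
\]
and (c) follows by the Cauchy--Schwarz inequality. For (d), the variable $Y:=\int_0^T|\pi-\pi'|^2dt$ is bounded, so $(\EE Y)^2\le\EE^\pi[(M_T^\pi)^{-2}]\,\EE^\pi Y^2\le C\,\EE^\pi Y$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:agent}]
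Denote the right side of \eqref{eq:fix} by $\Upsilon_\Psi(\theta)$. If $\Phi$ is $\cF_s$-measurable, then $D\Phi$ vanishes on $(s,T]$. Hence
\[
\big\|\one_{[t,T]}\big(\Upsilon_\Psi(\theta)-\Upsilon_{\Psi'}(\theta')\big)\big\|\le\epsilon^{-1}\|\Psi-\Psi'\|_2+C\int_t^T\|\theta_s-\theta_s'\|_2\,ds .
\]
Split $[0,T]$ into intervals of length $r$, with $C\sqrt r\le1/2$, and proceed backward. On each interval, once the later values of $\theta$ are fixed, $\Upsilon_\Psi$ is a contraction. This gives existence, uniqueness, the Lipschitz dependence on $\Psi$, and the statement about subspaces. We have $\theta^0=0$ because $D$ vanishes on $L^2(\cG_T)$.

Let $\theta=\theta^\Psi$ and $\Phi:=\Psi-\int_0^TH(y-\theta)\,dt$. Applying \eqref{eq:D} with $\gamma=\epsilon^{-2}M^\pi\pi$ gives $\EE^\pi\Phi=\EE\Phi+\EE^\pi\int_0^T\theta\pi\,dt$. Therefore
\[
J_a(\pi,\Psi)=-\EE\Phi-\EE^\pi\int_0^T\big(H(y-\theta)-(y-\theta)\pi+\phi\pi^2\big)\,dt .
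\]
The integrand is at least $\phi|\pi-\pi^\Psi|^2$, and it vanishes for $\pi=\pi^\Psi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:kernel}]
Write $\tau=T-t$ and $u=s-t$. Let $\nu$ be the total variation measure of $\vartheta''$, which is finite and compactly supported. We have $\vartheta_t''(x)=\tau^2\vartheta''(\tau x)$, and the derivative of the Gaussian density of variance $u$ is bounded by $Cu^{-1}(1+|x|/\sqrt u)^{-3}$. Since $T-s\le\tau$ and $\tau\sqrt u\le C$, we obtain
\[
|\partial_x^2g(t,s,x)|\le\frac{C\tau}{(1+\tau|x|)^{3}}+\frac{C\tau^2}{u}\int\Big(1+\frac{|x-z/\tau|}{\sqrt u}\Big)^{-3}\nu(dz).
\]
For fixed $h$, this bound and dominated convergence give the continuity of $v$ and $A$. The lower bound on $A$ comes from the term $e^{-|x|}$.

For the upper bound, cover the range $u\in[h,s]$ by at most $C\log(1/h)$ blocks $[u_0,2u_0]\cap[h,s]$. On one block, $\tau\in[\tau_0,2\tau_0]$, where $\tau_0:=T-s+u_0\in[u_0,T]$. For each $z$ in the support of $\nu$, the point $z/\tau$ stays in an interval of length at most $Cu_0/\tau_0^2$, contained in $[-C/\tau_0,C/\tau_0]$. Let $k(x)$ be $\sqrt{u_0}$ times the supremum of $|\partial_x^2g(t,s,x)|$ over the block. Then
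\[
\int_\RR(1+\tau_0|x|)\,k(x)\,dx\le C\sqrt{u_0}+\frac{C\tau_0^2}{\sqrt{u_0}}\Big(\sqrt{u_0}+\frac{u_0}{\tau_0^2}\Big)\le C\sqrt{\tau_0}.
\]
Since $\Sigma(s,x)\le(1+\tau_0|x|)\big(\tau_0^{-1}+(T-s)^{-1/2}\big)$ and $\tau_0\ge T-s$, it follows that
\[
\int_\RR\Sigma(s,x)\,k(x)\,dx\le C(T-s)^{-1/2}.
\]
Finally, $v(s,x)-e^{-|x|}$ is at most $\epsilon$ times the sum of $k(x)$ over the blocks.
\end{proof}

\end{document}
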